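# Regression Estimation with Errors in the Variables: When Do Tail Conditions Give the Standard Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pointwise errors-in-variables regression under a local Hölder condition of order $\beta$. The known error density is bounded with exponential tails, and the local maxima of its Laplace transform decay with order $\gamma$. The zeros of the transform may lie anywhere, so every compactly supported piecewise polynomial density is covered. We prove that finitely many moments of the covariate give the standard rate $n^{-2\beta/(2\beta+2\gamma+1)}$ if and only if the zeros on the two sides of the imaginary axis satisfy an explicit mean square separation condition. A tail condition with well-defined exponential growth rates gives the standard rate for all these errors if and only if it is exponential on at least one side. For certain mixtures of two uniform errors, the minimax rate under any sufficiently high moment is exactly $(\log n/n)^{2\beta/(2\beta+3)}$.

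**Keywords:** nonparametric regression; errors in variables; Laplace transform; complex zeros; minimax rate

**MSC:** 62G08; 62G20

## 1. Introduction

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be independent copies of $(W,Y)$, where
$$W=X+\delta,\qquad Y=m(X)+\epsilon. \tag{1}$$
Here $X,\delta,\epsilon$ are independent, $E\epsilon=0$ and $E\epsilon^2\le1$. The density $g$ of $\delta$ is known, and the density $f_X$ of $X$ is not. We wish to estimate $m$ at a point $x$.

If the characteristic function of $\delta$ has no zeros and has exact order $|v|^{-\gamma}$, the optimal squared error for smoothness $\beta$ is
$$\varepsilon_n:=n^{-2\beta/(2\beta+2\gamma+1)},$$
see Fan and Truong [1] and Meister [2]. We call $\varepsilon_n$ the standard rate. Periodic zeros can make estimation slower ([3,4]). Delaigle and Meister [5] recover the standard rate for such errors when $X$ has a finite left endpoint.

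Belomestny and Goldenshluger [6] ask which conditions on the unknown density preserve the standard rate when zeros are allowed. Using the Laplace transform, they show that finitely many moments suffice for a large family of errors. Goldenshluger and Kim [7] treat heavier tails. Guo and Bai [8] bring this method to model (1). For a sum of $\gamma\ge2$ identically distributed uniform errors, they obtain the standard rate from a local Hölder condition and $2\gamma-2$ moments.

In [6–8], the Laplace transform of $g$ is a zero-free function times finitely many periodic factors, and all its zeros near the imaginary axis lie on that axis. This can fail even for a mixture of two uniform densities. We remove the assumption and work with local Hölder classes and the error class $\mathscr E_\gamma$ of Definition 1, which restricts only the sizes of $g$ and its transform. It turns out that moments do not always suffice. The obstruction comes from zeros that approach the axis from both sides. Our results are the following.

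- A necessary and sufficient condition on $g\in\mathscr E_\gamma$ for some finite moment to give the standard rate (Theorem 3). It does not depend on $\beta$.
- A one-sided exponential moment gives the standard rate for every $g\in\mathscr E_\gamma$. No tail condition that is subexponential on both sides does so (Theorems 1 and 5).
- Exact minimax rates, with a factor $\log n$ or $\log\log n$, for an explicit family of mixtures of two uniform errors (Theorem 4).
- Two errors whose characteristic functions have the same modulus and no real zeros, such that two moments suffice for one, while the other loses a power of $n$ under every finite moment (Theorem 6).

Our estimator follows the linear functional strategy of [6]. Contours that avoid zeros, and the grouping of zeros for interpolation, are classical tools for convolution equations ([9,10]). Our separation constant is a finite-dimensional relative of the constant in the corona problem [11]. Diophantine effects in deconvolution were studied by Johnstone and Raimondo [12] in a periodic model.

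Section 2 describes the error and functional classes, and Section 3 constructs the estimator. Section 4 bounds its risk. Section 5 proves the lower bound and the criterion, and Section 6 applies them.

## 2. Preparation

Write $\hat f(z)=\int f(t)e^{-zt}dt$ for the bilateral Laplace transform. Zeros and poles are counted with multiplicity.

**Definition 1.** *Let $\gamma>0$. A density $g$ belongs to $\mathscr E_\gamma$ if there are $\tau\in(0,1]$ and $\ell,c,C>0$ such that*

*(E1) $g(t)\le Ce^{-12\tau|t|}$ for $t\in\mathbb R$;*

*(E2) $|\hat g(z)|\le C(1+|z|)^{-\gamma}$ for $|\mathrm{Re}\,z|\le10\tau$;*

*(E3) $\max_{|t|\le\ell}|\hat g(iv+it)|\ge c(1+|v|)^{-\gamma}$ for $v\in\mathbb R$.*

The number $\tau$ may always be decreased.

**Example 1.** *Let $g$ be a compactly supported piecewise polynomial density, and let $g^{(\gamma-1)}$ be its first derivative to have jumps. Denote the jumps by $c_j$ and their positions by $t_j$. Integration by parts gives, in vertical strips,*
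$$\hat g(z)=z^{-\gamma}\Big(\sum_jc_je^{-zt_j}+O(|z|^{-1})\Big).$$
*The mean square of the sum over any sufficiently long interval of the imaginary axis exceeds $\frac12\sum c_j^2$. Hence $g\in\mathscr E_\gamma$.*

As in [8], let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The local Hölder class $\mathscr H_{\sigma,\beta;x}(A)$ is defined by
$$|f^{(\lfloor\beta\rfloor)}(y)-f^{(\lfloor\beta\rfloor)}(y')|\le A|y-y'|^{\beta-\lfloor\beta\rfloor},\qquad y,y'\in[x-\sigma,x+\sigma].$$
A *weight* is a measurable, locally bounded function $w:\mathbb R\to[1,\infty)$. Moments correspond to $w_r(t):=(1+|t|)^r$.

**Definition 2.** *The class $\mathscr P_\beta(w)$ consists of the pairs $(m,f_X)$ with*
$$f_X,\ mf_X\in\mathscr H_{\sigma,\beta;x}(A),\quad f_X(x)\ge C_1,\quad\|m\|_\infty\le C_2,\quad Ew(X-x)\le B.$$

All the constants are positive. To exclude degenerate classes, we assume throughout that some density $f_0\in C_c^\infty(\mathbb R)$ satisfies the conditions on $f_X$ with smaller $A,B$ and larger $C_1$. Put
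$$R_n(\beta,w):=\inf_{\tilde m}\sup E|\tilde m-m(x)|^2,$$
where the supremum is over $\mathscr P_\beta(w)$ and the laws of $\epsilon$. We say that *the standard rate is attainable* if $R_n(\beta,w)=O(\varepsilon_n)$. Our lower bounds use only standard normal $\epsilon$, so the results also hold when $\epsilon$ is known to have that law.

From now on $g\in\mathscr E_\gamma$ and, after a translation, $x=0$. Positive constants $c,C$ may depend on $g,\tau$, the functional class and the kernel $K$. They never depend on the parameters $n,h,a,N,k,T$.

Define
$$F_k(z):=(1+|k|)^\gamma\hat g(z+ik\tau),\qquad k\in\mathbb Z.$$

**Lemma 1.** *(a) There is an integer $M\ge1$ such that each $F_k$ has at most $M$ zeros in $|z|\le3\tau$.*

*(b) There are $s_k\in[\tau,2\tau]$ and $v_k\in[k\tau-\tau,k\tau-\tau/2]$ such that $|\hat g|\ge c(1+|k|)^{-\gamma}$ on the segments*
$$\{\mathrm{Re}\,z=\pm s_k,\ |\mathrm{Im}\,z-k\tau|\le\tau\},\qquad\{|\mathrm{Re}\,z|\le2\tau,\ \mathrm{Im}\,z=v_k\}.$$

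**Proof.** By (E2), $|F_k(z)|\le C(1+|z|)^\gamma$ for $|\mathrm{Re}\,z|<10\tau$. By Montel's theorem, the closure $\mathcal F$ of $\{F_k\}$ under locally uniform convergence is compact. By (E3), $0\notin\mathcal F$. Hurwitz's theorem now gives (a).

For $F\in\mathcal F$, take the minimum of $|F|$ on
$$\{\mathrm{Re}\,z=\pm s,\ |\mathrm{Im}\,z|\le\tau\}\cup\{|\mathrm{Re}\,z|\le2\tau,\ \mathrm{Im}\,z=v\},$$
and maximize it over $s\in[\tau,2\tau]$ and $v\in[-\tau,-\tau/2]$. The result is continuous in $F$, and it is positive because zeros are isolated. It is therefore bounded below on $\mathcal F$, which gives (b). □

We fix such an $M$. For $0<a\le\tau$, let $P_k^+$ be the monic polynomial whose roots are the zeros of $F_k$ with $|z|\le3\tau$ and $\mathrm{Re}\,z>a$. Define $P_k^-$ in the same way with $\mathrm{Re}\,z<-a$. We call these the *right* and *left* zeros.

**Definition 3.** *A polynomial $\chi$ is separating if $P_k^-$ divides $\chi$ and $P_k^+$ divides $1-\chi$. Set*
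$$\kappa_k(a):=\max\Big\{1,\ \inf_{\chi\text{ separating}}\ \max_{|z|\le4\tau}|\chi(z)|\Big\},\qquad S(T,a):=\frac1T\sum_{T\le k<2T}\kappa_k(a)^2\quad(T\in\mathbb N_+).$$

The constant $\kappa_k(a)$ is nonincreasing in $a$, and $\kappa_{-k}=\kappa_k$. It equals $1$ if there are no right zeros or no left zeros. If $\zeta^+$ is a right zero and $\zeta^-$ a left zero, Cauchy's estimate for $\chi'$ gives
$$\kappa_k(a)\ge\tau/|\zeta^+-\zeta^-|. \tag{2}$$
If these are the only right and left zeros, a linear $\chi$ shows that (2) is sharp up to a factor $7$. For each $k$ and $a$, fix a separating $\chi_k$ with $\max_{|z|\le4\tau}|\chi_k|\le2\kappa_k(a)$.

**Lemma 2.** *Let $P=P_k^+P_k^-$, and let $\mu_j$ be the sum of the residues of $z^j/P(z)$ at the right zeros. Then*
$$\kappa_k(a)\le C\Big(1+\max_{0\le j<M}|\mu_j|\Big)\le Ca^{-M}.$$

**Proof.** Write the sum of the principal parts of $1/P$ at the right zeros as $Q/P_k^+$, with $\deg Q<\deg P_k^+$. Then $QP_k^-$ is separating. Near infinity, $Q/P_k^+=\sum_{j\ge0}\mu_jz^{-j-1}$. Thus $Q$ is the polynomial part of $P_k^+\sum_{j<M}\mu_jz^{-j-1}$, which proves the first inequality. For the second, compute $\mu_j$ by integrating around the half disc $\{|z|\le4\tau,\ \mathrm{Re}\,z\ge0\}$. On its boundary $|P|\ge a^M$. □

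Put $G_b(t):=(1+|t|)^{M-1}e^{b|t|}$ for real $b$. The next estimate is uniform even when poles collide.

**Lemma 3.** *Let $\Omega\subset\{|z|\le4\tau\}$ be a closed rectangle or disc, and let $|b|\le\tau$. Let $\Phi$ be meromorphic near $\Omega$ with at most $M$ poles in $\Omega$, all at distance at least $c$ from $\partial\Omega$. If these poles lie in $\mathrm{Re}\,z\ge-b$, then for $t\ge-1$ and $j\ge0$,*
$$\Big|\frac{d^j}{dt^j}\oint_{\partial\Omega}\Phi(z)e^{-zt}dz\Big|\le C_j\,G_b(t)\max_{\partial\Omega}|\Phi|.$$
*If they lie in $\mathrm{Re}\,z\le b$, the same bound holds for $t\le1$.*

**Proof.** The claim is immediate if $|t|\le1$ or there are no poles. Otherwise let $t>1$, and let $P$ be the monic polynomial whose $d$ roots are the poles. By the maximum principle, $H:=(-z)^jP\Phi$ is bounded on $\Omega$ by $C_j\max_{\partial\Omega}|\Phi|$.

The differentiated integral is $2\pi i$ times the divided difference of $H(z)e^{-zt}$ at the poles. By the Hermite–Genocchi formula, this difference is bounded by the maximum of $|\partial_z^{d-1}(He^{-zt})|$ on their convex hull. The hull lies in $\mathrm{Re}\,z\ge-b$, at distance at least $c$ from $\partial\Omega$. Cauchy's estimates give the first claim. The substitution $z\mapsto-z$ gives the second. □

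**Lemma 4.** *Suppose $|q_k|,|q_k'|,|q_k''|\le b_k$ on $[j-1,j+2]$ and $\sum b_k<\infty$. Then*
$$\int_j^{j+1}\Big|\sum_ke^{ik\tau t}q_k(t)\Big|^2dt\le C\sum_kb_k^2.$$

**Proof.** Insert a smooth nonnegative cutoff that equals $1$ on $[j,j+1]$ and is supported in $(j-1,j+2)$. Expand the square and integrate by parts twice. The $(k,l)$ term is at most $Cb_kb_l(1+|k-l|)^{-2}$. Now use $2b_kb_l\le b_k^2+b_l^2$. □

## 3. Kernel Estimator

Take an even $K\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le\beta$. For $0<h\le\min(1,\sigma)$, set $K_h=h^{-1}K(\cdot/h)$ and $\Phi(z)=\hat K(zh)/\hat g(z)$.

There may be no vertical line near the axis on which $1/\hat g$ can be controlled. We therefore use the rectangles
$$\Omega_k:=\{|\mathrm{Re}\,z|\le s_k,\ v_k\le\mathrm{Im}\,z\le v_{k+1}\}\subset\{|z-ik\tau|\le3\tau\}.$$
Let $\Gamma_+$ and $\Gamma_-$ be the right and left boundaries of $\bigcup_k\Omega_k$, both oriented upwards. Define
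$$L_\pm(t):=\frac1{2\pi i}\int_{\Gamma_\pm}\Phi(z)e^{-zt}dz.$$
Each of these kernels decays on one half-line and may grow exponentially on the other. The separating polynomials reduce this growth. Define
$$\begin{aligned}L_a(t)&:=L_+(t)-\sum_k\frac1{2\pi i}\oint_{\partial\Omega_k}\chi_k(z-ik\tau)\Phi(z)e^{-zt}dz\\&\phantom{:}=L_-(t)+\sum_k\frac1{2\pi i}\oint_{\partial\Omega_k}\big(1-\chi_k(z-ik\tau)\big)\Phi(z)e^{-zt}dz.\end{aligned} \tag{3}$$
The two expressions agree because $\Gamma_+-\Gamma_-=\sum_k\partial\Omega_k$. Put
$$b_k:=(1+|k|)^\gamma(1+h|k|)^{-\gamma-2},\qquad V(h,a):=\sum_kb_k^2\kappa_k(a)^2.$$
Note that $\sum b_k^2\le Ch^{-2\gamma-1}$. Lemma 2 and summation over dyadic blocks give, for every $T_0\ge1$,
$$V(h,a)\le Ch^{-2\gamma-1}\sup_{T\ge T_0}S(T,a)+CT_0^{2\gamma+1}a^{-2M}. \tag{4}$$

**Lemma 5.** *Each $L\in\{L_+,L_-,L_a\}$ satisfies $EL(y+\delta)=K_h(y)$ for all $y\in\mathbb R$. Moreover, for $j\in\mathbb Z$,*
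$$\int_j^{j+1}|L_\pm|^2\le Ch^{-2\gamma-1}(1+e^{\mp4\tau j}),\qquad\int_j^{j+1}|L_a|^2\le CV(h,a)G_a(j)^2.$$

**Proof.** The function $\hat K$ decays faster than any power in vertical strips. By Lemma 1, $|\Phi|\le Cb_k$ on $\partial\Omega_k$ and on the adjoining horizontal parts of $\Gamma_\pm$. Since $\sum b_k\kappa_k(a)<\infty$ and $Ee^{2\tau|\delta|}<\infty$, all the sums and integrals converge absolutely, and Fubini's theorem applies.

The identity $Ee^{-z(y+\delta)}=e^{-zy}\hat g(z)$ cancels the denominator of $\Phi$. The integrals over closed contours then vanish, and $\Gamma_\pm$ can be moved to the imaginary axis. Laplace inversion gives $K_h(-y)=K_h(y)$.

Split $\Gamma_\pm$ at the heights $v_k$, and substitute $z\mapsto z+ik\tau$ in the $k$th piece. This writes $L_\pm=\sum_ke^{-ik\tau t}q_k(t)$, where $q_k,q_k',q_k''$ are bounded by $Cb_k(1+e^{\mp2\tau t})$. Lemma 4 gives the first estimate.

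The zeros of $\hat g$ in $\Omega_k$ are at distance at least $c$ from $\partial\Omega_k$, by Lemma 1(b) and the boundedness of $F_k'$. For $j\ge0$, use the first line of (3). Its integrands have poles in $\Omega_k$ only where $\mathrm{Re}\,z\ge-a$. After the same substitution, Lemma 3 bounds the $k$th amplitude and its first two derivatives on $[j-1,j+2]$ by $Cb_k\kappa_k(a)G_a(j)$. Apply Lemma 4. For $j<0$, use the second line of (3) in the same way. □

Let $L$ be $L_+$, $L_-$ or the cut-off kernel $L_a^{(N)}:=L_a\mathbf 1_{[-N,N]}$. Define
$$\tilde f:=\frac1n\sum_{j=1}^n\mathrm{Re}\,L(W_j),\qquad\tilde p:=\frac1n\sum_{j=1}^nY_j\,\mathrm{Re}\,L(W_j),\qquad\tilde m:=\frac{\tilde p}{\max(\tilde f,C_1)}. \tag{5}$$

## 4. Convergence Rate

**Theorem 1.** *Consider model (1) with $g\in\mathscr E_\gamma$.*

*(a) If $w(t)\ge ce^{\lambda t}$ on $\mathbb R$ for some real $\lambda\ne0$, then $R_n(\beta,w)\le C\varepsilon_n$.*

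*(b) Let $0<a\le\tau$ and $N\ge\max(2,\tau^{-1}\log n)$. Suppose that, for a fixed $c>0$,*
$$w(t)\ge cG_a(\min(|t|,N))^2\ \text{ for all }t,\qquad w(t)\ge cn\ \text{ for }|t|>N/2. \tag{6}$$
*Then $R_n(\beta,w)\le C\big(h^{2\beta}+V(h,a)/n\big)$ for $0<h\le\min(1,\sigma)$.*

**Proof.** Let $p=mf_X$ and $\Delta(y)=EL(y+\delta)-K_h(y)$. By (5),
$$|\tilde m-m(0)|\le C_1^{-1}\big(|\tilde p-p(0)|+C_2|\tilde f-f_X(0)|\big).$$
Taylor's formula gives $|\int K_hp-p(0)|\le Ch^\beta$, and likewise for $f_X$. Also $E(Y^2\mid X,\delta)\le C_2^2+1$. Hence
$$E|\tilde m-m(0)|^2\le C\Big(h^{2\beta}+(E|\Delta(X)|)^2+n^{-1}E|L(W)|^2\Big). \tag{7}$$
By (E1),
$$E|L(y+\delta)|^2\le C\sum_je^{-12\tau|j-y|}\int_j^{j+1}|L|^2. \tag{8}$$

(a) Decrease $\tau$ so that $4\tau\le|\lambda|$. Use $L_+$ if $\lambda<0$ and $L_-$ if $\lambda>0$. Then $\Delta=0$, and Lemma 5 with (8) gives $E|L(y+\delta)|^2\le Ch^{-2\gamma-1}w(y)$. Take $h\asymp n^{-1/(2\beta+2\gamma+1)}$ in (7).

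(b) Use $L=L_a^{(N)}$ and write $V=V(h,a)$. Since $G_a(s+t)\le G_a(s)G_a(t)$, Lemma 5, (8) and (6) give
$$E|L(y+\delta)|^2\le CVG_a(\min(|y|,N))^2\le CVw(y). \tag{9}$$
If $|y|>N/2$, then $K_h(y)=0$, so (9) and (6) imply
$$|\Delta(y)|\le C(Vw(y))^{1/2}\le C(V/n)^{1/2}w(y).$$
If $|y|\le N/2$, then Lemma 5 and (E1) imply
$$|\Delta(y)|\le C\int_{|t|>N}|L_a(t)|e^{-6\tau|t|}dt\le CV^{1/2}e^{-\tau N}\le CV^{1/2}/n.$$
Insert these bounds into (7) and use $Ew(X)\le B$. □

For large $n$, the hypotheses of (b) hold in the following two cases:
$$w=w_r,\quad r>0,\quad r\ge2M-2:\qquad N=n^{1/r},\quad a=n^{-1/r}; \tag{10}$$
$$w=e^{|t|^\nu},\quad0<\nu<1:\qquad N=2(\log n)^{1/\nu},\quad a=N^{\nu-1}/4. \tag{11}$$

**Remark 1.** *Suppose all zeros of $\hat g$ in some strip around the imaginary axis lie on that axis or on one fixed side of it. Then $\kappa_k\equiv1$ for small $\tau$, and (10) gives the standard rate without any periodicity. For the errors in [8] one can take $M=\gamma$, which recovers the rate theorem of that paper with its moment condition. For every $g\in\mathscr E_\gamma$ and $r>2M$, Lemma 2 and (10) give $R_n(\beta,w_r)\le C\varepsilon_n^{1-2M/r}$.*

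## 5. Optimality

We now show that no estimator can avoid the constants $\kappa_k$. The simplest case is a pair of zeros $iv\pm d$. Convolution with $g$ maps $e^{ivt-d|t|}$ to a function of size $O(d)$ concentrated near the origin. This perturbation is hard to detect, and a tail condition can exclude it only through its slow decay. The next lemma extends this to any configuration of zeros.

**Lemma 6.** *For $k\ge1$ and $0<a\le\tau$, there is a smooth $u_k:\mathbb R\to\mathbb C$ such that*

*(i) $u_k(0)=\kappa_k(a)$;*

*(ii) $|u_k^{(j)}(t)|\le C_j\kappa_k(a)G_{-a}(t)$ for $j\ge0$;*

*(iii) $\big((e^{ik\tau\cdot}u_k)*g\big)(t)=e^{ik\tau t}q_k(t)$, where $|q_k^{(j)}(t)|\le Ck^{-\gamma}e^{-\tau|t|}$ for $j\le2$.*

**Proof.** Write $\kappa=\kappa_k(a)$, and first suppose that $\kappa$ exceeds a large constant. Let $P=P_k^+P_k^-$. By Lemma 2, $|\mu_{j_0}|\ge c\kappa$ for some $j_0<M$. Let $Q$ be the Hermite interpolation polynomial of $z^{j_0}e^{-z^2}$ at the right zeros. Newton's formula shows that its coefficients are bounded. Put
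$$u(t):=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{Q(z)e^{z^2}}{P(z)}e^{zt}dz.$$
Moving the line to $\mathrm{Re}\,z=5\tau$ gives $u(0)=-\mu_{j_0}+O(1)$. Hence $|u(0)|\ge c\kappa$.

For $t\le0$, the integral over the new line and its derivatives are $O(e^{-5\tau|t|})$. The sum of the residues crossed equals
$$\frac1{2\pi i}\oint_{|z|=4\tau}\frac{\chi_k(z)Q(z)e^{z^2}}{P(z)}e^{-z|t|}dz.$$
This integrand has poles only at the right zeros, so Lemma 3 with $b=-a$ gives (ii) for $u$. For $t\ge0$, use the line $\mathrm{Re}\,z=-5\tau$ and the polynomial $1-\chi_k$.

The function corresponding to $q_k$ is
$$\frac{(1+k)^{-\gamma}}{2\pi i}\int_{-i\infty}^{i\infty}Q(z)e^{z^2}\frac{F_k(z)}{P(z)}e^{zt}dz.$$
The quotient $F_k/P$ is analytic for $|\mathrm{Re}\,z|<10\tau$ and bounded there by $C(1+|z|)^\gamma$. For $|z|\ge4\tau$ this bound is direct, and for $|z|<4\tau$ it follows from the maximum principle. Moving the line to $\mathrm{Re}\,z=-\tau\,\mathrm{sgn}\,t$ gives (iii).

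Take $u_k=\kappa u/u(0)$. If $\kappa$ does not exceed the large constant, use the same construction with $P=Q=1$, for which $u$ is a fixed Gaussian function. □

Define
$$\Lambda(a):=\int w(t)e^{-a|t|/2}dt\ \ge4/a.$$

**Theorem 2.** *Consider model (1) with $g\in\mathscr E_\gamma$. If $T\in\mathbb N_+$, $0<a\le\tau$ and*
$$\Lambda(a)^{2M}\le T^\beta, \tag{12}$$
*then, for every $n$,*
$$R_n(\beta,w)\ge c\min\Big\{T^{-2\beta},\ \frac{T^{2\gamma+1}S(T,a)}n\Big\}.$$

**Proof.** Write $\Lambda=\Lambda(a)$, $\Theta=\Lambda^M$ and $\kappa_k=\kappa_k(a)$. Then $\kappa_k\le Ca^{-M}\le C\Theta$ and $\Theta^2\le T^\beta$.

(1) *The design.* Let $f_a$ be the density proportional to $\mathrm{sech}(\tau t/2)+\Lambda^{-1}\mathrm{sech}(at/2)$. Its normalizing constant is bounded above and below, and $\int wf_a\le C(\Lambda(\tau)+1)$. For a small fixed $\eta_0>0$, the density $f=(1-\eta_0)f_0+\eta_0f_a$ satisfies the conditions on $f_X$ with a margin independent of $a$. Moreover,
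$$|f^{(j)}|\le C_jf,\qquad f\le C,\qquad f(t)\ge ce^{-\tau|t|/2},\qquad f(t)\ge c\Lambda^{-1}e^{-a|t|/2}. \tag{13}$$
It follows that $|(1/f)^{(j)}|\le C_j/f$ and $G_{-a}/f\le C\Theta$. Also $f(t-s)\ge e^{-C|s|}f(t)$, so $f*g\ge cf$.

(2) *The regression functions.* Fix an integer $J\ge2+(2\gamma+1)/\beta$. Divide $[T,2T)$ into $2J$ equal intervals. The set $I$ of integers in one of them satisfies
$$Z:=\sum_{k\in I}\kappa_k^2\ge TS(T,a)/(2J).$$
For a small $c_0\in(0,1)$, put
$$\rho:=c_0\min\{T^{-\beta},(T^{2\gamma}Z/n)^{1/2}\},\qquad u(t):=\frac\rho Z\,\mathrm{Re}\sum_{k\in I}\kappa_ke^{ik\tau t}u_k(t),\qquad m:=\frac uf.$$
The constants $C$ below do not depend on $c_0$. By Lemma 6, $u(0)=\rho$ and $|u^{(j)}|\le C_j\rho T^jG_{-a}$. The bounds for $j=\lfloor\beta\rfloor$ and $j=\lfloor\beta\rfloor+1$ show that the Hölder constant of $u$ on $[-\sigma,\sigma]$ is at most $C\rho T^\beta\le Cc_0$. Furthermore,
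$$\|m\|_\infty\le C\rho\Theta\le Cc_0T^{-\beta/2}. \tag{14}$$
For small $c_0$, both pairs $(\pm m,f)$ belong to $\mathscr P_\beta(w)$, and $\|m\|_\infty\le1$.

(3) *The distance between the hypotheses.* Let $\epsilon$ have the standard normal density $\phi$. The two densities of $(W,Y)$ are
$$\pi_\pm(t,y)=\int g(t-s)f(s)\phi(y\mp m(s))ds.$$
Since $\phi(y-m)+\phi(y+m)=2\phi(y)e^{-m^2/2}\cosh(ym)$, we have $\pi_++\pi_-\ge c\phi(y)(f*g)(t)$. Expand $\phi(y-m)=\phi(y)\sum_l\mathrm{He}_l(y)m^l/l!$ in Hermite polynomials. Their orthogonality gives
$$\iint\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le C\sum_{l\text{ odd}}\frac{\mathcal I_l}{l!},\qquad\mathcal I_l:=\int\frac{|(m^lf)*g|^2}{f*g}. \tag{15}$$
Put $D:=\rho^2T^{-2\gamma}/Z$. Since $Z\le CT\Theta^2$,
$$c\rho^2T^{-2\gamma-1-\beta}\le D\le c_0^2/n. \tag{16}$$
We claim that $\mathcal I_l\le CD$ for every odd $l$.

For $l=1$, Lemmas 4 and 6(iii) give $\int_j^{j+1}|u*g|^2\le CDe^{-2\tau|j|}$. The claim follows from $(f*g)(t)\ge ce^{-\tau|t|/2}$.

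For $l>J$, (14), (16) and the choice of $J$ give
$$\mathcal I_l\le\|m\|_\infty^{2J+2}\le C\rho^2T^{\beta-\beta J}\le CD.$$

Now let $3\le l\le J$ and $\psi=m^lf$. By (13) and Plancherel's theorem,
$$\mathcal I_l\le C\Lambda\sum_\pm\int|\hat\psi(\pm a/4+iv)|^2\,|\hat g(\pm a/4+iv)|^2dv. \tag{17}$$
Lemmas 4 and 6(ii), with $\sum_I\kappa_k^4\le Ca^{-2M}Z$, yield
$$\int u^2e^{a|t|/2}dt\le C\rho^2Z^{-1}a^{1-4M}.$$
We have $|\psi|\le\|m\|_\infty^2|u|$ and $\Lambda a^{1-4M}\le\Theta^4$. By (E2), the contribution of $|v|\ge\tau T/4$ to (17) is therefore at most
$$C\Lambda T^{-2\gamma}(\rho\Theta)^4\rho^2Z^{-1}a^{1-4M}\le C\rho^4\Theta^8D\le CD.$$

For the remaining frequencies, expand $\psi=u^lf^{1-l}$. It is a linear combination of functions
$$e^{i\tau(\pm k_1\pm\dots\pm k_l)t}\,f(t)^{1-l}\prod_{j=1}^l\frac{u_{k_j}^*(t)}{\kappa_{k_j}},\qquad k_1,\dots,k_l\in I,$$
where $u_k^*$ is $u_k$ or its conjugate. The coefficients are nonnegative and sum to $\rho^l$. Since $l\le J$ is odd and $I$ has diameter at most $T/(2J)$,
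$$|\pm k_1\pm\dots\pm k_l|\ge T/2.$$
Multiply the factor following the exponential by $e^{\mp at/4}$. Its $j$th derivative is then bounded by $C_j\Theta^{l-1}G_{-3a/4}$, whose integral is at most $C_j\Theta^l$. Integrating by parts $j$ times gives
$$|\hat\psi(\pm a/4+iv)|\le C_j(\rho\Theta)^lT^{-j}\le C_j\rho\Theta T^{-j},\qquad|v|\le\tau T/4.$$
These frequencies contribute at most $C_j\rho^2T^{1+2\beta-2j}$ to (17). By (16), this is at most $CD$ for a large fixed $j$. The claim is proved.

(4) *Conclusion.* By (15) and (16), the squared Hellinger distance between $\pi_+$ and $\pi_-$ is at most $Cc_0^2/n$. For small $c_0$, the total variation distance between the two laws of the sample is at most $1/2$. By Le Cam's two-point argument ([13], Chapter 2), under one of the hypotheses any estimator has error at least $m(0)\ge c\rho$ with probability at least $1/4$. □

**Corollary 1.** *If the standard rate is attainable over $\mathscr P_\beta(w)$, then $S(T,a)$ is bounded uniformly over all pairs $(T,a)$ allowed in Theorem 2.*

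**Proof.** Take $n=\lceil C_*T^{2\beta+2\gamma+1}\rceil$. If the constant $C_*$ is large, then $R_n(\beta,w)<cT^{-2\beta}$, where $c$ is the constant of Theorem 2. That theorem forces $T^{2\gamma+1}S(T,a)/n<T^{-2\beta}$. Hence $S(T,a)\le C_*+1$. □

**Theorem 3 (Criterion on the error).** *For $g\in\mathscr E_\gamma$, the following are equivalent.*

*(i) The standard rate is attainable over $\mathscr P_\beta(w_r)$ for some $\beta>0$ and some $r>0$.*

*(ii) For every $\beta>0$, it is attainable over $\mathscr P_\beta(w_r)$ for all sufficiently large $r$.*

*(iii) There is $\eta>0$ such that*
$$\limsup_{T\to\infty}\ \frac1T\sum_{T\le k<2T}\kappa_k(T^{-\eta})^2<\infty.$$

**Proof.** Clearly (ii) implies (i). Assume (i). For $w_r$ we have $\Lambda(a)\le Ca^{-r-1}$. Thus (12) holds for large $T$ when
$$a=T^{-\eta},\qquad0<\eta\le\frac\beta{2M(r+2)}. \tag{18}$$
Corollary 1 gives (iii).

Assume (iii). Use (10), with $h\asymp n^{-1/(2\beta+2\gamma+1)}$ and $T_0=a^{-1/\eta}$. For large $n$ and $T\ge T_0$, monotonicity gives $S(T,a)\le S(T,T^{-\eta})\le C$. By (4),
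$$V(h,a)\le Ch^{-2\gamma-1}+Cn^{((2\gamma+1)/\eta+2M)/r}.$$
For large $r$, the first term dominates. Theorem 1(b) gives (ii). □

In particular, condition (iii) does not depend on the choice of $\tau$.

**Remark 2.** *The same criterion holds for estimating $f_X(x)$ from $W_1,\dots,W_n$ over local Hölder classes. The proof of Theorem 1 already bounds the risk of $\tilde f$. For the lower bound, use the densities $f\pm(u-f\int u)$. The Cauchy–Schwarz inequality gives $|\int u|^2=|\int u*g|^2\le\mathcal I_1\le CD$. Hence, for small $c_0$ and large $T$, these densities are admissible and differ at $x$ by at least $\rho$. The squared Hellinger distance between their convolutions with $g$ is at most $CD$.*

## 6. Mixtures of Uniform Distributions

We use the following facts from [14] (Chapter 2, Sections 3 and 5). Let $\alpha$ be irrational, let $y_l=2\pi\alpha l$, and let $\psi$ be $2\pi$-periodic with bounded variation on a period. The average of $\psi(y_l)$ over any $T$ consecutive integers differs from the mean value of $\psi$ by at most
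$$C\,\mathrm{Var}(\psi)\,d_T, \tag{19}$$
where $\mathrm{Var}$ is the total variation and the discrepancy $d_T$ tends to zero. If $\alpha$ is not a Liouville number, then $d_T=O(T^{-c})$. For $\alpha=\sqrt2$, one has $d_T=O(T^{-1}\log T)$.

Consider the contaminated uniform error
$$\delta\sim\theta\,U(-1,1)+(1-\theta)\,U(-\alpha,\alpha),\qquad\alpha>1,\quad0<\theta<1. \tag{20}$$
Its density belongs to $\mathscr E_1$, and
$$\hat g(iv)=\theta\,\frac{\sin v+b\sin\alpha v}v,\qquad b:=\frac{1-\theta}{\alpha\theta}.$$
The condition $\frac1{1+\alpha}<\theta<\frac12$ is equivalent to $\frac1\alpha<b<1$.

**Lemma 7.** *In (20), let $\alpha$ be irrational and $\frac1{1+\alpha}<\theta<\frac12$. Fix a sufficiently small $\tau$. For all small $a$, there is $T_0(a)$ such that*
$$c\log(1/a)\le S(T,a)\le C\log(1/a),\qquad T\ge T_0(a).$$
*If $\alpha$ is not a Liouville number, one can take $T_0(a)=a^{-C}$.*

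**Proof.** Put $H(v,y)=\sin v+b\sin(\alpha v+y)$, so that $H(v+2\pi l,0)=H(v,y_l)$. We read $y$ modulo $2\pi$. At a real multiple zero of $H(\cdot,y)$, writing $\xi=\alpha v+y$, we have
$$\sin v=-b\sin\xi,\qquad\cos v=-\alpha b\cos\xi,\qquad\cos^2\xi=\frac{b^{-2}-1}{\alpha^2-1}. \tag{21}$$
The last fraction lies in $(0,1)$. Thus there are four solutions $(v_j^*,y_j^*)$ with $v_j^*\in[0,2\pi]$. At each of them,
$$H_{vv}=b(1-\alpha^2)\sin\xi\ne0,\qquad H_y=b\cos\xi\ne0.$$
By the Weierstrass preparation theorem, the zeros near $(v_j^*,y_j^*)$ are the roots of
$$(v-e_j(y))^2+E_j(y), \tag{22}$$
where $e_j,E_j$ are real analytic, $e_j(y_j^*)=v_j^*$, $E_j(y_j^*)=0$ and $E_j'(y_j^*)\ne0$. These roots are real if $E_j(y)\le0$. Otherwise they equal $e_j(y)\pm i\sqrt{E_j(y)}$.

By compactness, for small $\tau$, a disc of radius $3\tau$ centered at $v\in[0,2\pi]$ can contain more than one zero of $H(\cdot,y)$ only when $(v,y)$ is close to some $(v_j^*,y_j^*)$. The zeros in the disc are then the two roots of (22).

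Write $k\tau=2\pi l+v$ with $v\in[0,2\pi)$. It follows that $\kappa_k(a)>1$ requires $y_l$ to be close to some $y_j^*$ and $E_j(y_l)>a^2$. In that case (2) and its converse give
$$\kappa_k(a)^2\asymp1/E_j(y_l)\asymp1/|y_l-y_j^*|.$$
Conversely, suppose $y_l$ is sufficiently close to $y_1^*$ and $E_1(y_l)>a^2$. Then both roots lie in the disc belonging to the integer $k$ nearest to $(2\pi l+v_1^*)/\tau$, and the same relation holds.

Each $l$ corresponds to boundedly many $k$. For large $T$, therefore, $S(T,a)$ is bounded above and below by constant multiples of averages, over $\asymp T$ consecutive points $y_l$, of the respective functions
$$1+\sum_j\min\{a^{-2},|y-y_j^*|^{-1}\}\qquad\text{and}\qquad|y-y_1^*|^{-1}\,\mathbf 1\{Ca^2<\pm(y-y_1^*)<c\}.$$
The sign is that of $E_1'(y_1^*)$. Both functions have mean value of order $\log(1/a)$ and variation $O(a^{-2})$. Apply (19). □

**Theorem 4.** *Consider model (1) with the error (20), and let $\beta>0$.*

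*(a) If $\alpha$ is rational or $\theta\notin[\frac1{1+\alpha},\frac12]$, then the standard rate $n^{-2\beta/(2\beta+3)}$ is attainable over $\mathscr P_\beta(w_r)$ for $r\ge4$.*

*(b) Let $\alpha$ be irrational and not a Liouville number, and let $\frac1{1+\alpha}<\theta<\frac12$. Then, for all sufficiently large $r$ and every $\nu\in(0,1)$,*
$$R_n(\beta,w_r)\asymp\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+3}},\qquad R_n(\beta,e^{|t|^\nu})\asymp\Big(\frac{\log\log n}n\Big)^{\frac{2\beta}{2\beta+3}}.$$
*The first lower bound holds for every $r>0$.*

**Proof.** (a) If $\theta\notin[\frac1{1+\alpha},\frac12]$, then (21) has no solution. By compactness, $M=1$ is admissible for small $\tau$. If $\alpha$ is rational, then $H(\cdot,0)$ is periodic, so for small $\tau$ each disc contains at most one distinct zero. Its multiplicity is at most $3$, because $H(\cdot,0)$ is a sum of four exponentials. In both cases $\kappa_k\equiv1$ and we may take $M\le3$. Apply Theorem 1(b) with (10).

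(b) Let $\ell_n=\log n$ for $w_r$, and $\ell_n=\log\log n$ for $e^{|t|^\nu}$. Set $h=(\ell_n/n)^{1/(2\beta+3)}$ and $T=\lceil1/h\rceil$.

For the upper bounds, choose $a$ and $N$ by (10) or (11). Lemma 7 and (4) give
$$V(h,a)\le Ch^{-3}\ell_n+Ca^{-C'},$$
where $C'$ does not depend on the weight. The last term is negligible in case (11), and in case (10) when $r$ is large. Theorem 1(b) gives $R_n\le Ch^{2\beta}$.

For the lower bound with $w_r$, choose $a$ by (18), with $\eta$ so small that $T\ge T_0(a)$. For $e^{|t|^\nu}$, maximizing $t^\nu-at/4$ shows that $\Lambda(a)\le\exp(Ca^{-\nu/(1-\nu)})$. Thus, for large $n$, both (12) and $T\ge T_0(a)$ hold when $a$ is a large constant multiple of $(\log n)^{1-1/\nu}$. In both cases Lemma 7 gives $S(T,a)\ge c\ell_n$, and Theorem 2 gives $R_n\ge ch^{2\beta}$. □

**Theorem 5 (Criterion on the tails).** *Let $\beta>0$, and let $w$ be a weight for which the limits*
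$$\lambda_\pm=\lim_{t\to\pm\infty}|t|^{-1}\log w(t)$$
*exist in $[0,\infty]$. The standard rate is attainable over $\mathscr P_\beta(w)$ for every $\gamma$ and every $g\in\mathscr E_\gamma$ if and only if $\max(\lambda_+,\lambda_-)>0$. If $\lambda_+=\lambda_-=0$, it fails for each error (20) with irrational $\alpha$ and $\frac1{1+\alpha}<\theta<\frac12$.*

**Proof.** If one of the limits is positive, apply Theorem 1(a). If both vanish, then $\Lambda(a)<\infty$ for every $a>0$, so (12) holds for fixed $a$ and all large $T$. If the standard rate were attainable, Corollary 1 would bound $\limsup_TS(T,a)$ uniformly in $a$. This contradicts Lemma 7 as $a\to0$. □

Finally, the modulus of the characteristic function does not determine whether moments suffice.

**Theorem 6.** *Let $\alpha=\sqrt2$, and let $U_1,U_2$ be independent with density $g_1=(\mathbf 1_{[0,1]}+\mathbf 1_{[0,\alpha]})/(1+\alpha)$. The densities of $U_1+U_2$ and $U_1-U_2$ belong to $\mathscr E_2$. Their characteristic functions have the same modulus and no real zeros. For every $\beta>0$:*

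*(a) if $\delta=U_1+U_2$, then $R_n(\beta,w_2)\le Cn^{-2\beta/(2\beta+5)}$;*

*(b) if $\delta=U_1-U_2$, then for every $r>0$,*
$$R_n(\beta,w_r)\ge cn^{-2\beta/(2\beta+5+3\eta/2)},\qquad\eta=\min\Big\{1,\frac\beta{4(r+2)}\Big\}.$$

**Proof.** Both densities are continuous, piecewise linear and compactly supported, so Example 1 applies. Their transforms are $\hat g_1(z)^2$ and $\hat g_1(z)\hat g_1(-z)$, where
$$\hat g_1(z)=\frac{2-e^{-z}-e^{-\alpha z}}{(1+\alpha)z}.$$
In $\mathrm{Re}\,z\ge0$, the numerator vanishes only if $e^{-z}=e^{-\alpha z}=1$, that is, at $z=0$. Since $\hat g_1(0)=1$, the function $\hat g_1$ has no zeros in that half-plane.

No function $2-e^{-z-is}-e^{-\alpha z-iy}$ with real $s,y$ has a multiple zero at $z=0$. By compactness, for small $\tau$ each has at most one zero in $|z|\le3\tau$. Thus $M=2$ is admissible for both errors. For the sum, $\kappa_k\equiv1$, and Theorem 1(b) with (10) gives (a).

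For small real $y$, the implicit function theorem gives a root of $2-e^{-\zeta}-e^{-\alpha\zeta-iy}=0$ with
$$\zeta(y)=-\frac{iy}{1+\alpha}-\frac{y^2}{(1+\alpha)^3}+O(y^3).$$
When $y_l$ is small modulo $2\pi$, the transform of the difference therefore vanishes at $z_l=2\pi il+\zeta(y_l)$ and at its mirror image $-\bar z_l$.

Fix a large constant $C'$. If $a$ is small and $y_l\in[C'\sqrt a,2C'\sqrt a]$, then $a<|\mathrm{Re}\,z_l|\le Ca$. By (2), $\kappa_k(a)\ge c/a$ for the integer $k$ nearest to $2\pi l/\tau$. By (19), these $k$ form a proportion at least $c\sqrt a$ of $[T,2T)$ when $T\ge1/a$. Hence $S(T,a)\ge ca^{-3/2}$.

Take $a=T^{-\eta}$, which satisfies (18), and $T\asymp n^{1/(2\beta+5+3\eta/2)}$. Theorem 2 gives (b). □

**Remark 3.** *Theorem 3 decides whether some finite moment suffices, but it does not identify the smallest one. By Remark 1, the loss in the exponent in Theorem 6(b) has exact order $1/r$ as $r\to\infty$. We do not determine its value. Finally, our lower bounds concern the local Hölder classes of [2,8]. The functions in Lemma 6 may grow polynomially before they decay, and we make no claim that the same criterion is necessary over global Hölder classes.*

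## References

1. Fan, J.; Truong, Y.K. Nonparametric regression with errors in variables. *Ann. Stat.* **1993**, *21*, 1900–1925.
2. Meister, A. *Deconvolution Problems in Nonparametric Statistics*; Springer: Berlin, Germany, 2009.
3. Hall, P.; Meister, A. A ridge-parameter approach to deconvolution. *Ann. Stat.* **2007**, *35*, 1535–1558.
4. Meister, A. Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions. *Inverse Probl.* **2008**, *24*, 015003.
5. Delaigle, A.; Meister, A. Nonparametric function estimation under Fourier-oscillating noise. *Stat. Sin.* **2011**, *21*, 1065–1092.
6. Belomestny, D.; Goldenshluger, A. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Stat.* **2021**, *49*, 615–649.
7. Goldenshluger, A.; Kim, T. Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation. *Electron. J. Stat.* **2021**, *15*, 3394–3427.
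8. Guo, H.; Bai, Q. Regression estimation with errors in the variables via the Laplace transform. *Axioms* **2023**, *12*, 992.
9. Ehrenpreis, L. Solution of some problems of division. IV. Invertible and elliptic operators. *Am. J. Math.* **1960**, *82*, 522–588.
10. Berenstein, C.A.; Taylor, B.A. A new look at interpolation theory for entire functions of one variable. *Adv. Math.* **1979**, *33*, 109–143.
11. Carleson, L. Interpolations by bounded analytic functions and the corona problem. *Ann. Math.* **1962**, *76*, 547–559.
12. Johnstone, I.M.; Raimondo, M. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Stat.* **2004**, *32*, 1781–1804.
13. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
14. Kuipers, L.; Niederreiter, H. *Uniform Distribution of Sequences*; Wiley: New York, NY, USA, 1974.
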